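# On Approximate State-Space Duality: Near-Optimal Distillation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured State-Space Duality (SSD) identifies certain attention layers with State-Space Models (SSMs). Softmax attention has no exact dual of bounded state dimension, so in practice one looks for the *closest* SSM with $N$ states. This problem is NP-hard even for $N=1$. We show that for every $K\ge N$ one can find, in polynomial time, a $K$-state SSM whose mean-squared error is at most

$$\kappa=\frac{K+1}{K+1-N}$$

times the best $N$-state error, plus any prescribed inverse-polynomial tolerance. The factor does not depend on the sequence length. We prove this guarantee for (i) any causal attention matrix; (ii) any bounded black-box sequence model, such as a Transformer, on tokens from a known finite-context source; and (iii) stationary teachers, with a student whose weights do not depend on position. The proof rounds a semidefinite relaxation, and $\kappa$ is exactly the worst-case gap of that relaxation. The same guarantee follows for tensor-train compression and for $\mathcal H_2$ model reduction.

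## 1 Introduction

State-space duality says that some sequence transformations can be computed both by attention and by a linear recurrence [Dao and Gu, 2024]. Hu et al. [2025] characterize the SSMs that have a $1$-semiseparable masked-attention dual. They also show that softmax attention has no SSM dual of bounded dimension, because its off-diagonal blocks can have full rank.

These results concern exact equality. A Transformer without a dual may still be close to a small SSM, and distillation relies on this [Bick et al., 2024; Wang et al., 2024]. Distillation searches for the SSM by gradient descent. When the search fails, it does not reveal whether a better student exists. This leads to the following question:

> Given a sequence model and a state budget, can we efficiently find an SSM that is nearly as close to the model as any SSM within that budget?

The difficulty is that the choices at different positions interact. Information dropped from the state is lost forever, while information kept in it displaces other information. Truncating each position by an SVD can therefore lose a factor proportional to the length $T$ (Remark 4.1).

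We answer the question positively for the mean-squared error, with no dependence on $T$ in either the factor or the number of states:

| States used | Error relative to the best $N$-state SSM |
|---|---|
| $N$ | $N+1$ |
| $2N-1$ | $2$ |
| $N+\lceil N/\varepsilon\rceil-1$ | $1+\varepsilon$ |

**Contributions.**

- **Approximate Duality Theorem (Sections 4.1 and 4.2).** One semidefinite program bounds the error of every $N$-state student from below. One sweep turns its solution into a $K$-state student within a factor $\kappa$ of that bound.
- **Attention Matrices and Tensor Trains (Section 4.3).** We project any causal attention matrix onto SSM kernels within the factor $\kappa$. For tensor trains, $\kappa$ replaces the classical factor $T-1$.
- **Black-Box Distillation (Section 4.4).** The guarantee holds with only query access to the teacher. The teacher need not be close to any SSM, and the student is a selective recurrence that runs on new inputs.
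- **Weight-Tied Students (Section 4.5).** For stationary teachers, the student uses the same weights at every position.

**Organization.** Section 2 discusses earlier work and Section 3 sets up the model. Section 4 contains the results, and Section 5 their limits. Appendix A holds the longer proofs.

**Notations.** Time appears as a superscript on transition and readout matrices. For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\dagger$ the pseudoinverse. For symmetric matrices, $\preceq$ is the semidefinite order and $n_+(Z)$ counts the positive eigenvalues of $Z$. Throughout, $1\le N\le K$ and $0<\eta\le1$. Running times count real arithmetic operations and symmetric eigendecompositions.

## 2 Related Work

**Duality and Distillation.** Dao and Gu [2024] introduce SSD, and Hu et al. [2025] extend it to diagonal SSMs and delimit its exact scope. Bick et al. [2024] first match attention matrices in Frobenius norm and then match layer outputs. These two objectives motivate Sections 4.3 and 4.4. Massaroli et al. [2023] distill long convolutions into recurrences.

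**Model Reduction and Structured Approximation.** Dewilde and van der Veen [1998] solve time-varying model reduction in the Hankel norm, which measures the worst off-diagonal block. For the mean-squared ($\mathcal H_2$) error, the standard method seeks stationary points [Gugercin et al., 2008]. For tensors of order $T$, the TT-SVD achieves squared error within a factor $T-1$ of optimal [Oseledets, 2011]. Mahankali et al. [2024] achieve $1+\varepsilon$ with ranks that grow at least linearly in $T$. For hierarchically semiseparable matrices, Amsel et al. [2025] obtain a factor logarithmic in the matrix size.

**Learning Linear Recurrences.** Selective linear recurrences, weighted automata and tensor trains are closely related [Rabusseau et al., 2019]. Query algorithms are known when the teacher itself has low rank [Beimel et al., 2000; Liu and Moitra, 2025]. Bakshi et al. [2025] approximate an arbitrary quantum state by a matrix product state whose bond dimension grows polynomially with the number of sites. Our Lemma 4.3 is a classical analogue of their sweep, and it also resembles the search of Kushilevitz and Mansour [1993].

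Our new ingredients are the relaxation of Section 4.1 and a rounding whose loss does not accumulate over positions. Replacing a projection by a matrix of bounded trace is standard [Overton and Womersley, 1992]. Controlling rank through the inertia of a matrix appears in van der Veen [1996]. The expression for $\kappa$ also arises in column subset selection [Guruswami and Sinop, 2012]. For general $N$, we know of no earlier polynomial-time algorithm for the problems of Sections 4.3 and 4.4 whose factor and state dimension are both independent of $T$.

## 3 Background

### 3.1 Selective SSMs

**Definition 3.1 (Source).** A *source* has a finite alphabet $\Sigma$, a finite set of contexts $\mathcal Z$, and an initial context $z_0$. It draws $x_t$ with known probability $p(x_t\mid z_{t-1})$. The next context $z_t$ is a known function of $(z_{t-1},x_t)$.

A single context gives independent tokens. Taking $z_t$ to be the last $w$ tokens gives a $(w+1)$-gram model.

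**Definition 3.2 (Selective SSM).** An *$N$-state selective SSM* $g$ has a fixed $h_0\in\mathbb R^N$ and computes

$$h_t=A^t(z_{t-1},x_t)\,h_{t-1},\qquad g_t=C^t(z_t)\,h_t\in\mathbb R^d .$$

The matrices may depend on their arguments in any way, so scalar, diagonal and dense transitions are all included. An additive input term costs one constant coordinate. A window context lets the parameters depend on the last few tokens, as the short convolution in Mamba does [Gu and Dao, 2023].

A *teacher* is any family of maps $f_t:\Sigma^t\to\mathbb R^d$. The distillation loss is

$$\|f-g\|^2=\frac1T\sum_{t=1}^T\mathbb E\,\|f_t-g_t\|^2 . \tag{3.1}$$

We write $\langle\cdot,\cdot\rangle$ for the associated inner product.

### 3.2 Linear Networks

The next definition lets us treat all our problems at once.

**Definition 3.3 (Linear Network).** Fix a finite directed multigraph, with an input dimension and an output dimension (possibly zero) at each node. A *linear network* assigns to each node $v$ a space $\mathbb R^{n_v}$, an input matrix $B_v$ and an output matrix $C_v$. It assigns to each edge $e:u\to v$ a matrix $A_e\in\mathbb R^{n_v\times n_u}$. Its *width* is $\max_v n_v$.

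Its *response* on a path $\pi$ from $u$ to $v$ is $f(\pi)=C_vA_\pi B_u$. Here $A_\pi$ is the product of the edge matrices, and paths of length zero are included. For networks on the same graph we put

$$\|f-g\|^2=\sum_\pi\|f(\pi)-g(\pi)\|_F^2,\qquad \mathrm{OPT}_N(f)=\inf_{\operatorname{width}(g)\le N}\|f-g\|^2 .$$

**Selective SSMs as Networks.** Take one node for each reachable pair $(t,z)$ and one edge for each transition of positive probability. Set

$$A_e=\sqrt{p(x\mid z)}\,A^t(z,x),\qquad C_{(t,z)}=C^t(z)/\sqrt T .$$

The root has input $h_0$ and no output, and no other node has an input. Paths from the root are token prefixes, and the network distance equals (3.1). Networks of width at most $N$ on this graph are exactly the $N$-state selective SSMs. We use $\mathrm{OPT}_N(f)$ for general teachers as well.

**SSM Kernels as Networks.** Take the path $1\to\cdots\to T$, with a scalar input and output at each node. The responses are the entries

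$$M_{t,s}=c_t^\top A^t\cdots A^{s+1}b_s$$

of a lower triangular matrix, and the distance is the Frobenius distance. Width at most $N$ gives exactly the $N$-semiseparable ($N$-SS) matrices [Dao and Gu, 2024; Hu et al., 2025, Proposition 4.1].

## 4 Main Theory

Sections 4.1 to 4.3 treat a teacher $f$ given explicitly as a network on an acyclic graph. Section 4.4 removes the need for an explicit teacher, and Section 4.5 treats graphs with loops.

### 4.1 A Semidefinite Relaxation

For a family $D=(D_u)$ of symmetric matrices, define

$$\Phi_v(D)=B_vB_v^\top+\sum_{e:u\to v}A_eD_uA_e^\top .$$

This map is affine and preserves $\preceq$. Let $X_v$ list side by side the matrices $A_\pi B_u$ for all paths ending at $v$. Then

$$X_v=\big[\,B_v,\ (A_eX_u)_{e:u\to v}\,\big],\qquad P_v:=X_vX_v^\top=\Phi_v(P).$$

The matrix $X_v$ may be exponentially wide, but we use it only in proofs. The Gramian $P_v$ is $n_v\times n_v$.

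**Definition 4.1 (Relaxation).** Let $\mathrm{SDP}_N(f)$ be the minimum of

$$\operatorname{val}(D)=\sum_v\operatorname{tr}\,C_v(P_v-D_v)C_v^\top$$

subject to

$$0\preceq D_v\preceq\Phi_v(D),\qquad \operatorname{tr}(P_v^\dagger D_v)\le N\qquad\text{for all }v. \tag{4.1}$$

One may read $D_v$ as the part of the teacher's Gramian that the student remembers. The first constraint says that forgotten information does not return. The second limits how much is remembered. By induction, every feasible point satisfies $D_v\preceq P_v$, so the minimum is attained.

**Lemma 4.1 (Lower Bound).** For every network $g$ of width at most $N$, there is a feasible $D$ with $\operatorname{val}(D)\le\|f-g\|^2$ and $\operatorname{rank}D_v\le N$ for all $v$.

*Proof.* Mark the data of $g$ with hats. Let $\Pi_v$ be the orthogonal projection onto the row space of $\hat X_v$. It has rank at most $N$. Put $D_v=X_v\Pi_vX_v^\top$.

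Since $\hat X_v=[\hat B_v,(\hat A_e\hat X_u)]$, we have $\Pi_v\preceq\operatorname{diag}(I,(\Pi_u)_{e:u\to v})$. Hence $D_v\preceq\Phi_v(D)$.

The matrix $X_v^\top P_v^\dagger X_v$ is an orthogonal projection. Hence $\operatorname{tr}(P_v^\dagger D_v)\le\operatorname{tr}\Pi_v\le N$.

Finally, the rows of $\hat C_v\hat X_v$ lie in the range of $\Pi_v$, so

$$\|C_vX_v-\hat C_v\hat X_v\|_F^2\ \ge\ \|C_vX_v(I-\Pi_v)\|_F^2=\operatorname{tr}\,C_v(P_v-D_v)C_v^\top .$$

Summing over $v$ proves the claim. ∎

### 4.2 Rounding Without Accumulated Error

We cannot simply keep the leading eigenvectors of each $D_v$, because a later node may need a direction that an earlier node has dropped. Instead, we keep the remembered Gramian above the *indefinite* matrix

$$Z_v=P_v-\kappa(P_v-D_v). \tag{4.2}$$

The next lemma shows that such a lower bound survives truncation to $n_+(Z_v)$ dimensions with no loss.

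**Lemma 4.2 (Truncation Above a Barrier).** Suppose $GG^\top\succeq Z$ with $Z$ symmetric. Put $\Omega=2GG^\top-Z$. Let the columns of $U$ be an orthonormal basis of the eigenspaces of $G^\top\Omega^\dagger G$ with eigenvalue above $1/2$. Then $U$ has $n_+(Z)$ columns and

$$GUU^\top G^\top\succeq Z .$$

*Proof.* We have $\Omega\succeq GG^\top$. So the range of $\Omega$ contains the ranges of $G$ and $Z$, and we may restrict to it.

Replace $G$ by $\Omega^{-1/2}G$ and $Z$ by $\Omega^{-1/2}Z\Omega^{-1/2}$. This changes neither $U$, nor $n_+(Z)$, nor the claim. Now $Z=2GG^\top-I$.

Choose an orthonormal basis in which $GG^\top=\operatorname{diag}(\lambda_i)$, where $0\le\lambda_i\le1$. Then

$$Z=\operatorname{diag}(2\lambda_i-1),\qquad GUU^\top G^\top=\operatorname{diag}\big(\lambda_i\,\mathbf 1[\lambda_i>1/2]\big).$$

Both assertions follow entry by entry. ∎

**Algorithm 1 (Rounding).** Given a feasible $D$, form $Z$ by (4.2). At each node $v$, in topological order:

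1. Set $G_v=[\,B_v,\ (A_eF_u)_{e:u\to v}\,]$.
2. Obtain $U_v$ from Lemma 4.2 applied to $(G_v,Z_v)$, and set $F_v=G_vU_v$.
3. Output $[\,\hat B_v,\ (\hat A_e)_{e:u\to v}\,]=U_v^\top$ and $\hat C_v=C_vF_v$.

**Theorem 4.1 (Approximate State-Space Duality).** Let $f$ be a linear network on an acyclic graph. Then

$$\mathrm{OPT}_K(f)\ \le\ \kappa\,\mathrm{SDP}_N(f)\ \le\ \kappa\,\mathrm{OPT}_N(f).$$

Moreover, a network $g$ of width at most $K$ with

$$\|f-g\|^2\le\kappa\,\mathrm{OPT}_N(f)+\eta\|f\|^2$$

can be computed in time polynomial in the size of $f$ and $\log(1/\eta)$.

*Proof.* The second inequality is Lemma 4.1. We show that Algorithm 1 returns a network of width at most $K$ and error at most $\kappa\operatorname{val}(D)$.

**Step 1: The barrier has at most $K$ positive eigenvalues.** Work on the range of $P_v$. Then $n_+(Z_v)$ counts the eigenvalues of $P_v^{-1/2}D_vP_v^{-1/2}$ that exceed

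$$1-\frac1\kappa=\frac N{K+1}.$$

These eigenvalues are nonnegative and sum to at most $N$. So at most $K$ of them exceed this value.

**Step 2: The sweep stays above the barrier.** Since $\Phi_v$ is affine,

$$\Phi_v(Z)=\kappa\,\Phi_v(D)-(\kappa-1)P_v\succeq Z_v .$$

Suppose $F_uF_u^\top\succeq Z_u$ at all earlier nodes. Then

$$G_vG_v^\top=\Phi_v\big((F_uF_u^\top)_u\big)\succeq\Phi_v(Z)\succeq Z_v .$$

So Lemma 4.2 applies. It gives $F_vF_v^\top\succeq Z_v$, and $U_v$ has at most $K$ columns.

**Step 3: The barrier bounds the error.** By construction, $\hat X_v=U_v^\top\operatorname{diag}(I,(\hat X_u)_{e:u\to v})$. Induction gives $\hat X_v\hat X_v^\top=I$ and $X_v\hat X_v^\top=F_v$. Therefore

$$\|C_vX_v-\hat C_v\hat X_v\|_F^2=\operatorname{tr}\,C_v(P_v-F_vF_v^\top)C_v^\top\le\operatorname{tr}\,C_v(P_v-Z_v)C_v^\top .$$

By (4.2), the sum over $v$ is at most $\kappa\operatorname{val}(D)$.

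**Step 4: Running time.** Let $n$ be the width of $f$. We may assume $K<n$. Restrict each state space to the range of $P_v$, and change basis so that $P_v=I$. The feasible set then lies in $\{0\preceq D_v\preceq I\}$.

Choose equally spaced numbers $\theta_v\in(0,1/n)$ that decrease along the topological order. The point $D_v=\theta_vI$ is strictly feasible with an inverse-polynomial margin. The ellipsoid method therefore finds a feasible point within $\eta\|f\|^2/\kappa$ of the minimum in the stated time. The sweep uses a constant number of eigendecompositions per node. ∎

The program also certifies when distillation is impossible. Taking $K=N$ gives

$$\mathrm{SDP}_N\le\mathrm{OPT}_N\le(N+1)\,\mathrm{SDP}_N .$$

### 4.3 Attention Matrices and Tensor Trains

**Corollary 4.1 (Closest SSM to an Attention Matrix).** Let $M\in\mathbb R^{T\times T}$ be lower triangular, for example a causal softmax attention matrix. In time $\operatorname{poly}(T,\log(1/\eta))$ one can compute a $K$-state SSM whose kernel $\hat M$ satisfies

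$$\|M-\hat M\|_F^2\le\kappa\min_{M'\text{ is }N\text{-SS}}\|M-M'\|_F^2+\eta\|M\|_F^2 .$$

*Proof.* The SSM that stores all its inputs realizes $M$ with width $T$. Apply Theorem 4.1. ∎

The student also has a masked-attention dual, up to an arbitrarily small change. Pad its states to dimension $K$, perturb its transitions to be invertible, and put $\hat A^1=I$. Then $\hat M_{t,s}=q_t^\top k_s$ for $s\le t$, where

$$q_t=(\hat A^t\cdots\hat A^1)^\top\hat c_t,\qquad k_s=(\hat A^s\cdots\hat A^1)^{-1}\hat b_s .$$

These features may be large. The transitions produced by Algorithm 1 all have norm at most $1$.

**Remark 4.1 (SVD Truncation Is Not Enough).** Let $T>2K$. Modifying an example of Hu et al. [2025, Section 5], take

$$M=I_T+2\sum_{i=1}^K e_{T-K+i}\,e_i^\top .$$

For $K<t\le T-K$, consider the block with rows $\ge t$ and columns $\le t$. Its nonzero singular values are $2$, repeated $K$ times, and $1$. Keeping the top $K$ directions drops the entry $M_{t,t}$, so the squared error is at least $T-2K$. The one-state kernel $I_T$ has squared error only $4K$.

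**Corollary 4.2 (Tensor Trains).** Let $\mathcal X$ be a tensor of any order, given explicitly or as a tensor train. In time polynomial in the input size and $\log(1/\eta)$, one can compute a tensor train $\hat{\mathcal X}$ with ranks at most $K$ such that

$$\|\mathcal X-\hat{\mathcal X}\|_F^2\le\kappa\min_{\text{TT-ranks of }\mathcal Y\le N}\|\mathcal X-\mathcal Y\|_F^2+\eta\|\mathcal X\|_F^2 .$$

*Proof.* A tensor train of order $T$ is a network on nodes $0,\dots,T$, with one edge from $t-1$ to $t$ for each value of the $t$-th index. It has a scalar input at $0$ and a scalar output at $T$. An explicit tensor has such a representation of polynomial size. Apply Theorem 4.1. ∎

### 4.4 Black-Box Teachers

Corollary 4.1 fits one attention matrix, which belongs to one prompt. A student that replaces the teacher must work on new prompts. As a function of its tokens, a Transformer may need a network of exponential width. So we first replace it by a surrogate that small students cannot tell apart from it.

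**Lemma 4.3 (Surrogate).** Fix a source and $0<\xi\le1$. Suppose we can query a teacher $f$ with $\|f_t(\cdot)\|\le1$. In time $\operatorname{poly}(T,|\Sigma|,|\mathcal Z|,d,K,1/\xi)$, a randomized algorithm outputs a selective SSM $\tilde f$ of polynomial width. With probability at least $0.99$,

$$\|\tilde f\|\le\|f\|+\xi\qquad\text{and}\qquad|\langle f-\tilde f,g\rangle|\le\xi\|g\|\ \text{ for every $K$-state selective SSM }g.$$

The proof is in Appendix A.1.

**Theorem 4.2 (Black-Box Distillation).** Fix a source, and suppose we can query a teacher $f$ with $\|f_t(\cdot)\|\le1$. In time $\operatorname{poly}(T,|\Sigma|,|\mathcal Z|,d,K,1/\eta)$, a randomized algorithm outputs a $K$-state selective SSM $\hat g$. With probability at least $0.99$,

$$\|f-\hat g\|^2\le\kappa\,\mathrm{OPT}_N(f)+\eta .$$

*Proof.* Compute $\tilde f$ by Lemma 4.3. Apply Theorem 4.1 to it with tolerance $\xi$ to obtain $\hat g$. Put $\Delta=\|f\|^2-\|\tilde f\|^2$, so that $\Delta\ge-3\xi$. For every $g$,

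$$\|f-g\|^2=\|\tilde f-g\|^2+\Delta-2\langle f-\tilde f,g\rangle . \tag{4.3}$$

Let $g^*$ have $N$ states and loss at most $\mathrm{OPT}_N(f)+\xi$. Replacing it by its best scalar multiple, we may assume $\|g^*\|\le1$. Also $\|\hat g\|=O(\sqrt\kappa)$, because $\mathrm{OPT}_N(\tilde f)\le\|\tilde f\|^2\le4$. Applying (4.3) first to $\hat g$ and then to $g^*$ gives

$$\begin{aligned}\|f-\hat g\|^2&\le\kappa\|\tilde f-g^*\|^2+\Delta+O(\kappa\xi)\\&\le\kappa\|f-g^*\|^2-(\kappa-1)\Delta+O(\kappa\xi)\\&\le\kappa\,\mathrm{OPT}_N(f)+O(\kappa\xi).\end{aligned}$$

The implied constants are absolute, and $\kappa\le K+1$. Take $\xi$ to be a small constant times $\eta/\kappa$. ∎

### 4.5 Weight-Tied Students

The students above have separate weights at each position. We now remove this dependence for stationary teachers.

**Definition 4.2 (Tied Network).** A *tied network* is a linear network with one node and finitely many loops, such that $P=\sum_\pi A_\pi BB^\top A_\pi^\top$ converges.

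For the teacher, restrict to the range of $P$ and change basis so that $P=I$. Define

$$\Psi(Y)=\sum_eA_eYA_e^\top,\qquad W=\sum_{j\ge0}\Psi^j(I),\qquad\mu=\|W\| .$$

The map $\Psi$ is positive, and $\Psi^j(I)=\sum_{i\ge j}\Psi^i(BB^\top)$ tends to zero. Hence the series for $W$ converges. We call $\mu$ the *memory length* of the teacher.

**Theorem 4.3 (Weight-Tied Compression).** Given a tied network $f$, one can compute a tied network $g$ of width at most $K$ with

$$\|f-g\|^2\le\kappa\,\mathrm{OPT}_N(f)+\eta\|f\|^2 .$$

Here the optimum is over tied networks. The running time is polynomial in the size of $f$, in $\mu$, and in $1/\eta$.

The proof is in Appendix A.2. With a single loop, $\|f-g\|$ is the $\mathcal H_2$ distance between stable discrete-time linear systems. Theorem 4.3 is then a global guarantee for $\mathcal H_2$ model reduction, with any number of inputs and outputs.

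Now let $(x_t)_{t\in\mathbb Z}$ be i.i.d. with a known law. A *stationary SSM* with $N$ states is

$$h_t=A(x_t)h_{t-1}+b(x_t)\in\mathbb R^N,\qquad g_t=Ch_t+c .$$

Here $\mathbb E\,b=0$, and $h_t=\sum_{s\le t}A(x_t)\cdots A(x_{s+1})b(x_s)$ converges in mean square. Every mean-square stable affine recurrence has this form after its mean is subtracted.

**Corollary 4.3 (Sliding-Window Teachers).** Let $f_t=f(x_{t-w+1},\dots,x_t)$, where $f$ can be queried and $\|f(\cdot)\|\le1$. In time $\operatorname{poly}(w,|\Sigma|,d,K,1/\eta)$ one can compute a stationary $K$-state SSM $\hat g$ such that, with probability at least $0.99$,

$$\mathbb E\|f_t-\hat g_t\|^2\le\kappa\inf_g\mathbb E\|f_t-g_t\|^2+\eta .$$

The infimum is over all stationary $N$-state SSMs.

The proof is in Appendix A.3.

## 5 Limitations of Approximate State-Space Duality

**The Exact Problem Is Hard.** For $N=K=1$ and order three, the problem of Corollary 4.2 is best rank-one tensor approximation. This is NP-hard [Hillar and Lim, 2013].

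**The Factor Is Exact for the Relaxation.** The worst case is a teacher that composes signed permutations.

**Proposition 5.1.** For all $N\le K$ and $T\ge1$, there is an acyclic network $f$ with

$$\mathrm{SDP}_N(f)\le\frac1\kappa\qquad\text{and}\qquad\mathrm{OPT}_K(f)\ge1-\Big(\frac K{K+1}\Big)^T .$$

*Proof.* Let $n=K+1$, and take nodes $0,\dots,T$ of dimension $n$. For each signed permutation matrix $S$, join $t-1$ to $t$ by an edge with matrix $S/\sqrt{2^nn!}$. The only input is $B_0=e_1$, and the only output is $C_T=I$. For $t\ge1$,

$$\Phi_t(D)=\frac{\operatorname{tr}D_{t-1}}n\,I,\qquad P_t=\frac In .$$

The point $D=(N/n)P$ is feasible and has value $1-N/n=1/\kappa$.

For a student of width at most $K$, Lemma 4.1 gives matrices $D_t\preceq\Phi_t(D)$ of rank at most $K$. Hence $\operatorname{tr}D_t\le(K/n)\operatorname{tr}D_{t-1}$. Since $\operatorname{tr}D_0\le1$, the error is at least $1-\operatorname{tr}D_T\ge1-(K/n)^T$. ∎

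We do not know whether another polynomial-time method achieves a smaller factor.

**Scope of the Model.** Our student is one linear recurrent layer under squared loss, and $N$ counts all of its state coordinates. Its transitions are dense, even when the best competitor is diagonal. Theorem 4.2 measures loss under the given source, and its cost grows with the number of contexts. The polynomials in the running times are large, and we make no claim about practical speed.

## 6 Conclusion

Exact state-space duality fails for softmax attention, but a nearly closest SSM can be found in polynomial time. A semidefinite program bounds the error of all $N$-state students, and one sweep attains $1+\varepsilon$ times that bound with $O(N/\varepsilon)$ states, for $0<\varepsilon\le1$ and any sequence length. The guarantee covers attention matrices, black-box sequence models and weight-tied recurrences. Extending it to diagonal students, to several layers and to cross-entropy loss remains open.

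## Appendix A: Deferred Proofs

### A.1 Proof of Lemma 4.3

Use the graph of Section 3.2, and let $V$ be its number of nodes. Put $\delta=\xi^2/(12KV^2)$.

**Step 1: Spaces of histories.** For $v=(t,z)$, let $\mathcal H_v$ be the space of real functions of $(x_1,\dots,x_t)$ that vanish unless $z_t=z$. Its inner product is the expectation of the product.

An edge $e:u\to v$ with token $x$ and probability $p_e$ defines an isometry

$$J_e:\mathcal H_u\to\mathcal H_v,\qquad J_e\varphi=\varphi\cdot\mathbf 1[x_t=x]/\sqrt{p_e}.$$

For $t\ge1$, the images of the incoming edges are orthogonal and span $\mathcal H_v$. Along a path $\sigma$ starting at $u$, the adjoint of the composed isometry sends $\varphi$ to $\sqrt{\Pr(\sigma\mid u)}\,\varphi(\,\cdot\,\sigma)$.

For any teacher or student $g$, let $H_v(g)$ be the operator with columns

$$\sqrt{\Pr(\sigma\mid v)/T}\;\,g_{t+|\sigma|}(\,\cdot\,\sigma)_i\in\mathcal H_v .$$

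Here $\sigma$ ranges over all paths from $v$, including the empty one, and $i\le d$. Then $\|H_v(g)\|_F\le\|g\|$. If $g$ has $K$ states, every column is a combination of the $K$ state coordinates at $v$. In that case $H_v(g)$ has nuclear norm at most $\sqrt K\|g\|$.

**Step 2: The sweep.** We build a vector $\varphi_v$ of at most $1/\delta$ orthonormal functions in each $\mathcal H_v$. At the root it is the constant $1$.

At any other node, stack the vectors $J_e\varphi_u$ into $\psi_v$. Its entries are orthonormal, and there are $m\le|\Sigma||\mathcal Z|/\delta$ of them. In this basis, the compression of $H_v(f)H_v(f)^*$ is

$$R_v=\mathbb E\Big[\psi_v(\pi)\psi_v(\pi')^\top\cdot\frac1T\sum_{j=0}^{T-t}\big\langle f_{t+j}(\pi\sigma_{\le j}),f_{t+j}(\pi'\sigma_{\le j})\big\rangle\Big].$$

Here $\pi,\pi'$ are independent prefixes of length $t$, and $\sigma$ is an independent continuation from $v$. We have $R_v\succeq0$ and $\operatorname{tr}R_v\le1$.

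The random matrix inside the expectation has mean squared Frobenius norm at most $m^2$. By Chebyshev's inequality, $O(Vm^2/\delta^2)$ fresh samples give a symmetric estimate within $\delta$ of $R_v$, except with probability $1/(200V)$.

Let $U_v$ hold the orthonormal eigenvectors of the estimate with eigenvalue above $2\delta$, and set $\varphi_v=U_v^\top\psi_v$. When the estimate is accurate, $U_v^\top R_vU_v\succeq\delta I$, so at most $1/\delta$ functions are kept. If more would be kept, the algorithm stops and outputs zero.

Let $\Delta_v$ project onto $\operatorname{span}\psi_v\ominus\operatorname{span}\varphi_v$. Accuracy of the estimate also gives

$$\|\Delta_vH_v(f)\|^2\le3\delta .$$

The functions $\varphi_v$ are exactly orthonormal, whatever the sampling error. By construction, they are the states of a selective SSM.

**Step 3: The discarded part.** Let $f^\circ$ be the selective SSM with these states and with readouts $\mathbb E[f_t\varphi_v^\top]$. It is an orthogonal projection of $f$.

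By induction, $\mathcal H_v\ominus\operatorname{span}\varphi_v$ is the orthogonal sum of the images of $\operatorname{range}\Delta_u$, over all non-root nodes $u$ and all paths from $u$ to $v$. With the adjoint formula of Step 1, this gives

$$\langle f-f^\circ,g\rangle=\sum_u\big\langle\Delta_uH_u(f),H_u(g)\big\rangle .$$

For a $K$-state $g$, the absolute value is at most $V\sqrt{3\delta K}\,\|g\|=\xi\|g\|/2$.

**Step 4: The readouts.** We have $\mathbb E\|f_t\varphi_v^\top\|_F^2\le1/\delta$. So $O(V^2/(\delta\xi^2))$ samples estimate each readout within $\xi/(2\sqrt V)$ in Frobenius norm, except with probability $1/(200V)$.

Let $\tilde f$ use these estimates. Orthonormality gives $\|\tilde f-f^\circ\|\le\xi/2$, and both claims follow. The total failure probability is at most $0.01$. ∎

### A.2 Proof of Theorem 4.3

We seek a fixed point of a sweep like Algorithm 1. We find it through a linear-fractional map on a ball of matrices, as in Krein [1964]. The convergence in Step 3 is a quantitative case of the theorem of Earle and Hamilton [1970].

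Normalize $P=I$, so that $\|f\|=\|C\|_F$. Write $\Phi(Y)=BB^\top+\Psi(Y)$. We may assume that $K$ is smaller than the width $n$ of $f$. For a matrix $F$, write $\mathbf AF=[A_eF]_e$.

**Step 1: A strict barrier.** The proof of Lemma 4.1 applies unchanged, with $X$ and $\hat X$ now having rows in $\ell^2$. So $\mathrm{SDP}_N\le\mathrm{OPT}_N$. Iterating $D\preceq\Phi(D)$ shows that every feasible point has $D\preceq I$.

To see strict feasibility, put $\theta=1-1/(2\mu)$ and $S=\sum_{j\ge0}\theta^j\Psi^j(BB^\top)$. Since $\theta^j\ge1-j/(2\mu)$ and $\sum_jj\Psi^j(BB^\top)=W-I$, we have $I/2\preceq S\preceq I$. The point $D=\theta S/(2n)$ satisfies $\Phi(D)\succeq D/\theta$, so it is feasible with an inverse-polynomial margin.

We can therefore compute a feasible $D$ with $\operatorname{val}(D)\le\mathrm{OPT}_N+\eta\|f\|^2/(3\kappa)$. Set

$$\alpha=\frac\eta{3\mu},\qquad Z=I-\kappa(I-D)-\alpha W .$$

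As in Theorem 4.1, $n_+(Z)\le K$. Also $-\kappa I\preceq Z\preceq I$. Since $\Psi(W)=W-I$, we have

$$Z+\alpha I\preceq\Phi(Z). \tag{A.1}$$

**Step 2: A self-map of the matrix ball.** Use the spectral decomposition to write $Z=F_+F_+^\top-F_-F_-^\top$, where $F_+$ has at most $K$ columns. Put

$$L=[F_+,\ \mathbf AF_-],\qquad R=[F_-,\ \mathbf AF_+,\ B].$$

Then (A.1) reads $LL^\top+\alpha I\preceq RR^\top$. Also $\|RR^\top\|\le\kappa+1$. So $\Theta=R^\top(RR^\top)^{-1}L$ satisfies

$$L=R\Theta,\qquad\|\Theta\|\le r:=\sqrt{1-\alpha/(\kappa+1)} .$$

Let $\Gamma$ be a complex matrix with $\|\Gamma\|\le1$, sized so that $F_+-F_-\Gamma$ is defined. Let $\boldsymbol\Gamma$ be block diagonal, with one copy of $\Gamma$ per loop. Define $\Gamma',V_1,V_0$ by

$$\begin{bmatrix}\Gamma'\\V_1\\V_0\end{bmatrix}=\Theta\begin{bmatrix}I\\\boldsymbol\Gamma V_1\end{bmatrix}. \tag{A.2}$$

Since $\|\Theta\|<1$, the middle row determines $V_1$ uniquely and holomorphically in $\Gamma$. Multiplying (A.2) on the left by $R$ gives

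$$F_+-F_-\Gamma'=BV_0+\mathbf A(F_+-F_-\Gamma)\,V_1 . \tag{A.3}$$

The bound $\|\Theta\|\le r$ gives

$$\Gamma'^*\Gamma'+V_1^*(I-\boldsymbol\Gamma^*\boldsymbol\Gamma)V_1+V_0^*V_0\preceq r^2I . \tag{A.4}$$

In particular, the map $\mathcal T:\Gamma\mapsto\Gamma'$ takes values in the ball of radius $r$.

**Step 3: The iteration converges.** For complex $|\lambda|<1$, define

$$\Gamma_0(\lambda)=0,\qquad\Gamma_{j+1}(\lambda)=\frac\lambda r\,\mathcal T(\Gamma_j(\lambda)).$$

These functions are holomorphic and have norm at most $1$. By induction, $\Gamma_{j+1}-\Gamma_j$ vanishes to order at least $j+1$ at $\lambda=0$. The Schwarz lemma at $\lambda=r$ gives

$$\|\mathcal T^{j+1}(0)-\mathcal T^j(0)\|\le2r^{j+1}.$$

Take the real matrices $\Gamma=\mathcal T^j(0)$ and $\Gamma'=\mathcal T(\Gamma)$. Define

$$\Lambda=(I-\Gamma^\top\Gamma)^{1/2},\qquad F=(F_+-F_-\Gamma)\Lambda^{-1},$$

and define $\Lambda',F'$ from $\Gamma'$ in the same way. We have $\Lambda^2,\Lambda'^2\succeq(1-r^2)I$. Hence $\|F\|$ and $r^{-j}\|F'-F\|$ are bounded by a polynomial in $\kappa,\mu,1/\eta$.

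**Step 4: The student.** Let $\boldsymbol\Lambda$ be block diagonal, with one copy of $\Lambda$ per loop. Set

$$U=\begin{bmatrix}V_0\\\boldsymbol\Lambda V_1\end{bmatrix}\Lambda'^{-1},\qquad[\hat B,(\hat A_e)]=U^\top,\qquad\hat C=CF .$$

By (A.4), $\|U\|\le1$. So the partial sums of the student's Gramian are bounded by $I$, and it converges to some $\hat P\preceq I$. By (A.3), $F'=[B,\mathbf AF]\,U$.

We claim that $FF^\top\succeq Z$. For a vector $y$, put $a=F_+^\top y$ and $b=F_-^\top y$. Then

$$\|F^\top y\|^2=\|\Lambda^{-1}(a-\Gamma^\top b)\|^2\ge2a^\top(a-\Gamma^\top b)-\|\Lambda a\|^2=\|a\|^2-\|b\|^2+\|\Gamma a-b\|^2 .$$

The right side is at least $y^\top Zy$.

**Step 5: The error.** The cross Gramian $Y=X\hat X^\top$ satisfies $Y=[B,\mathbf AY]\,U$. Hence

$$Y-F=(F'-F)+\sum_eA_e(Y-F)\hat A_e^\top . \tag{A.5}$$

Since $\|U\|\le1$, every matrix $E$ satisfies

$$\Big\|\sum_{|\pi|=i}A_\pi E\hat A_\pi^\top\Big\|\le\|\Psi^i(I)\|^{1/2}\,\|E\| .$$

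Also $I\preceq W$ and $\Psi(W)\preceq(1-1/\mu)W$, so $\|\Psi^i(I)\|\le\mu(1-1/\mu)^i$. Iterating (A.5) therefore gives $\|Y-F\|\le2\mu^{3/2}\|F'-F\|$. Finally,

$$\begin{aligned}\|f-g\|^2&=\operatorname{tr}\,C\big(I-YF^\top-FY^\top+F\hat PF^\top\big)C^\top\\&\le\operatorname{tr}\,C(I-Z)C^\top+2\|F\|\,\|Y-F\|\,\|f\|^2 .\end{aligned}$$

The first term is at most $\kappa\operatorname{val}(D)+\alpha\mu\|f\|^2\le\kappa\,\mathrm{OPT}_N+\tfrac23\eta\|f\|^2$. By Step 3, the second is at most $\tfrac13\eta\|f\|^2$ after $j=\operatorname{poly}(\kappa,\mu,1/\eta)$ iterations. ∎

### A.3 Proof of Corollary 4.3

**Step 1: Stationary SSMs are tied networks.** Give a stationary SSM one loop $\sqrt{p(x)}\,A(x)$ per token, and the input matrix $B=[\sqrt{p(x)}\,b(x)]_x$.

In the series for $h_t$, the term with index $s$ has mean zero given the tokens after $s$. So terms with different indices are orthogonal, also across two models. The mean-squared distance between two stationary SSMs is therefore their squared network distance plus $\|c-\hat c\|^2$.

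Conversely, a tied network comes from a stationary SSM if $B\sqrt p=0$, where $\sqrt p=(\sqrt{p(x)})_x$. When the teacher satisfies this condition, replacing $\hat B$ by $\hat B(I-\sqrt p\sqrt p^{\,\top})$ does not increase the distance. So Theorem 4.3 applies to stationary SSMs, with $\hat c=c$.

**Step 2: A stationary surrogate.** Apply Lemma 4.3 to the teacher that outputs $f$ at time $T=w$ and zero before. Use $K+1$ in place of $K$, and tolerance $\xi/\sqrt w$. The last output of the surrogate is a function

$$\tilde f=C\,A^w(x_w)\cdots A^1(x_1)\,h_0 .$$

Running $w$ staggered copies computes $\tilde f$ on every window by one time-invariant affine recurrence. Any product of $w$ of its transitions vanishes. After centering and normalizing, we have $\Psi^j(I)\preceq I$ and $\Psi^w=0$, so $\mu\le w$.

**Step 3: Transfer.** Let $g$ be a stationary $K$-state SSM. Its conditional expectation given the last $w$ tokens is the output of the same recurrence started from zero. This is a $(K+1)$-state selective SSM in the sense of Definition 3.2. Hence, in the mean-square norm,

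$$|\langle f-\tilde f,g\rangle|\le\xi\|g\|,\qquad\|\tilde f\|\le\|f\|+\xi .$$

The proof of Theorem 4.2 now applies, with Theorem 4.3 in place of Theorem 4.1. ∎
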